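# The Exact Opportunity–Risk Tradeoff for Untrusted Type Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that exploits a prediction of its opponents' types gains when the prediction is right and may lose when it is wrong. Li, Handina, Ren and Wierman (NeurIPS 2024) formalized this as a tradeoff between missed opportunity and risk. Their upper and lower bounds meet for fair normal-form games with a rich type set. For stochastic games they differ by factors that grow with the horizon. We determine the worst-case Pareto front exactly in both settings. For normal-form games we find it for every payoff bound, value and type-set diameter; in general it contains a parabolic arc. For stochastic games we find it for every discount factor and every statewise safety level. Here there are three different fronts: one for stationary strategies, one for strategies that remember the past but do not see the opponents' actions, and one for strategies that monitor those actions. As the horizon grows, any fixed fraction of the opportunity costs a stationary agent essentially its whole safety guarantee, whereas the front of a monitoring agent tends to an explicit power law.

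## 1 Introduction

> "Trust, but verify." — Russian proverb

The proverb involves two decisions: how much to rely on what one is told, and how to react to what one then sees. Both arise when an agent enters a Bayesian game [1] with a learned prediction of its opponents' types. A best response makes full use of the prediction but offers no protection against error. A safe strategy protects the agent but discards the prediction.

Li, Handina, Ren and Wierman [2] measure this tension by the *payoff gap*

$$\Delta(\varepsilon;\pi)=\sup_{d(\theta,\theta^\star)\le\varepsilon}\Big(\max_\phi \mathsf{Payoff}(\phi,\theta^\star)-\mathsf{Payoff}(\pi(\theta),\theta^\star)\Big),$$

where $\theta$ is the belief and $\theta^\star$ is the true type. The *missed opportunity* of $\pi$ is $\beta(\pi)=\Delta(0;\pi)$, and its *risk* is $\delta(\pi)=\sup_\varepsilon\Delta(\varepsilon;\pi)$. They bound the achievable pairs from both sides and leave open how to close the gaps. For a stochastic game with discount factor $\gamma$, their upper bounds have coefficients of order $(1-\gamma)^{-2}$, although no payoff exceeds order $(1-\gamma)^{-1}$. This raises the following question:

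*Exactly how much risk must an agent accept for a given opportunity, and how much does verifying the belief help?*

**Contributions.** We answer this question in both models of [2].

For normal-form games, Theorems 3.1 and 3.2 give the front as an explicit function of the payoff bound, the value and the diameter of the type set. Theorem 3.3 uses the payoff normalization of [2] and gives the front for each individual type set when the value is nonnegative. It closes the gap left there and shows that the dependence on the diameter stated there needs correction.

Our main results, Theorems 4.1 and 4.2, concern stochastic games. Rescale total payoffs to $[0,1]$, and suppose a safe strategy earns at least $v$ from every state. If the agent may miss opportunity $z(1-v)$, its optimal worst-case risk is exactly $1-g(z)$. We give $g$ in closed form for every $\gamma$. Its limits for $0<z<1$ are as follows.

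| Strategy class | Limit of $g(z)$ as $\gamma\to1$ |
|---|---|
| Stationary (the class in [2]) | $0$, superexponentially fast in the horizon |
| Blind to the opponents' actions | $vz$ |
| Monitoring the opponents' actions | $z^{1-v}-(1-v)z$ |

Finally, Theorem 4.3 gives the exact front for monitoring strategies, including its dependence on the diameter, when payoffs are measured from a fixed initial distribution.

## 2 Related Work

**Type Beliefs and Safe Exploitation.** The closest work is [2]. We take from it the models, the performance measures, and the convex combination used in Section 3.2. We know of no later sharpening of its bounds. Handina et al. [3] study advice in a different setting, against no-regret learners. Exploitation subject to a payoff guarantee is studied in [4, 5, 6], and its statistical counterpart goes back to Hodges and Lehmann [7]. Those works design responses for a given problem. We ask which guarantees hold across a whole class of games.

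**Online Decision-Making with Predictions.** Opportunity and risk are additive versions of consistency and robustness [8]. Our normal-form proof bounds weighted sums of the two, an approach developed for search games by Angelopoulos, Lidbetter and Panagiotou [9]. Our monitoring strategy switches once, when a monotone statistic crosses a random threshold. This idea comes from ski rental [10] and its multiplicative-update analysis [11]. Banerjee, Bhatt and Yu [12] use it to combine online learners with a competitive-ratio guarantee. What is new here is the update for discounted payoffs, its exact front, and its optimality among all history-dependent strategies.

**Stochastic Bayesian Games.** The model is described in [13]. Three of our tools come from reinforcement learning. Optimizing subject to a fixed mixing weight is the standard treatment of $\varepsilon$-soft policies [14, Section 5.4]. Switching policies at a set time, with randomization at one step, appears in conservative exploration [15]. The overlap estimate in Theorem 4.3 is the one behind the tight simulation lemma of Lobel and Parr [16].

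## 3 Normal-Form Bayesian Games with Untrusted Type Beliefs

### 3.1 Problem Setting, Opportunity, and Risk

Write $\mathsf P_a$ for the set of distributions on $a$ actions. The agent has a payoff matrix $A\in\mathbb R^{a\times b}$. The opponent plays $y^\star$ from a nonempty compact set $\Theta\subseteq\mathsf P_b$. A belief is a distribution $\rho$ on $\Theta$, and a strategy maps it to $\pi(\rho)\in\mathsf P_a$. With $R(x,y)=\max_{x'}x'^\top Ay-x^\top Ay$, we have

$$\beta(\pi)=\sup_{\mathbb E_\rho[y]=y^\star\in\Theta}R(\pi(\rho),y^\star),\qquad \delta(\pi)=\sup_{\rho,\ y^\star\in\Theta}R(\pi(\rho),y^\star).$$

The *value* of the game is $\max_x\min_{y\in\Theta}x^\top Ay$, and a maximizer $\overline x$ is called *safe*.

In [2] the minimum and maximum are taken in the other order. The two agree for convex $\Theta$, but in general the upper bounds need our order. For example, matching pennies with only the two pure types has min–max value $1$, its largest payoff, and yet every strategy has risk at least $1$. Our lower bounds hold under either definition, since min–max is at least max–min.

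### 3.2 Motivating Example: Matching Pennies with an Outside Option

Let $0\le\nu<\mu$, put $D=\mu-\nu$, and consider $\Theta=\mathsf P_2$ with

$$A=\begin{bmatrix}\mu&-\mu\\-\mu&\mu\\ \nu&\nu\end{bmatrix}.$$

**Impossibility.** Let $x$ be played when the belief is the first column. Its gaps against the two columns are $R_1=2\mu x_2+Dx_3$ and $R_2=2\mu x_1+Dx_3$. Since $2\mu-D\ge D$,

$$(2\mu-D)R_1+DR_2=2\mu\big(Dx_1+(2\mu-D)x_2+Dx_3\big)\ge2\mu D.$$

Thus $R_1\le(1-\lambda)D$ forces $R_2\ge(1-\lambda)D+2\lambda\mu$.

**Existence.** As in [2], play a best response with probability $\lambda$ and $\overline x$ otherwise. The best response has gap $0$ if the belief is correct and at most $2\mu$ in any case. The gap of $\overline x$ is at most $D$. The front of this game is therefore

$$\beta=(1-\lambda)(\mu-\nu),\qquad\delta=(1-\lambda)(\mu-\nu)+2\lambda\mu,\qquad 0\le\lambda\le1.\tag{1}$$

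### 3.3 Opportunity–Risk Tradeoff for Normal-Form Games

**Definition 1.** Let $-\mu\le\nu<\mu$ and $0<\eta\le2$. The class $\mathcal G(\mu,\nu,\eta)$ consists of the games with $\|A\|_{\max}\le\mu$, value at least $\nu$, and $\|y-y'\|_1\le\eta$ for all $y,y'\in\Theta$. Put $L=\mu\eta$ and $u=\min\{\mu-\nu,L\}$. For $\beta\ge0$, define

$$F_{\mu,\nu,\eta}(\beta)=\sup_{0<w<1}\left[\min\Big\{\frac u{1-w},\ u+wL,\ 2\mu\Big\}-\frac{w\beta}{1-w}\right].\tag{2}$$

We drop the subscripts when they are clear.

**Theorem 3.1 (NFG Existence).** *For every game in $\mathcal G(\mu,\nu,\eta)$ and every $\beta\ge0$, some strategy satisfies $\beta(\pi)\le\beta$ and $\delta(\pi)\le F(\beta)$.*

The strategy minimizes $\max_{y\in\Theta}R(x,y)$ subject to $R(x,\mathbb E_\rho[y])\le\beta$. For finite $\Theta$ this is a linear program. The proof is in Appendix A, and Appendix B proves the converse.

**Theorem 3.2 (NFG Impossibility).** *For every $\beta\ge0$ and $\epsilon>0$, there is a game in $\mathcal G(\mu,\nu,\eta)$ in which $\beta(\pi)\le\beta$ implies $\delta(\pi)\ge F(\beta)-\epsilon$.*

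**Corollary 3.1 (NFG Pareto Optimality).** *The worst-case front of $\mathcal G(\mu,\nu,\eta)$ is $F$. It satisfies $F(0)=\min\{u+L,2\mu\}$ and $F(\beta)=u$ for $\beta\ge u$. For $0<\beta\le u$,*

$$F(\beta)=u+wL-\frac{w\beta}{1-w},$$

*where $w$ is the point of $[1-u/L,\ (2\mu-u)/L]$ nearest to $1-\sqrt{\beta/L}$. In particular:*

1. *If $\eta=2$, the front is the segment (1).*
2. *If $\eta\le1$ and $\nu\le\mu(1-\eta)$, it is the parabolic arc $\beta=(1-\lambda)^2\mu\eta$, $\delta=(1+\lambda^2)\mu\eta$, for $0\le\lambda\le1$.*

In Theorems 3.1 and 3.2 of [2], $\mu$ bounds only the expected payoffs against $\Theta$, not the entries of $A$. Under that normalization, and for $\nu\geq0$, the shape of $\Theta$ is irrelevant.

**Theorem 3.3 (NFG Front for Every Type Set).** *Fix any $\Theta$ with at least two elements, and let $0\le\nu<\mu$. Consider the matrices of value at least $\nu$ with $|x^\top Ay|\le\mu$ for all $x\in\mathsf P_a$ and $y\in\Theta$. Every such matrix admits the guarantees (1). Moreover, there is one such matrix for which, for every $\lambda\in[0,1]$,*

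$$\beta(\pi)\le(1-\lambda)(\mu-\nu)\quad\Longrightarrow\quad\delta(\pi)\ge(1+\lambda)(\mu-\nu)+2\lambda\nu.$$

The last expression equals the risk in (1). The lower bound in [2] is $(1+\lambda)(\kappa(\Theta)\mu-\nu)$, where $\kappa(\Theta)\le1$ is a "type intensity" required to be nonnegative. Theorem 3.3 removes $\kappa$ and adds the term $2\lambda\nu$.

It also shows that the term $\lambda\mu\eta(\Theta)$ in Theorem 3.1 of [2] must be replaced by $2\lambda\mu$. Indeed, at $\lambda=1$ the risk can be $2\mu$ however small the diameter $\eta(\Theta)>0$ is. Corollary 3.1 and Theorem 3.3 are proved in Appendix C.

## 4 Stochastic Bayesian Games with Untrusted Type Beliefs

### 4.1 Preliminaries

A game $\mathcal M=\langle\mathcal S,\mathcal A,\Theta,\sigma,p,r,\gamma\rangle$ has finitely many states and actions, and $0<\gamma<1$. At state $s$ the agent chooses an action $a$. Simultaneously, opponents of type $\theta\in\Theta$ draw a joint action $b\sim\sigma(s;\theta)$. The agent receives $r(s,a,b)\in[-r_{\max},r_{\max}]$, and the next state has law $p(\cdot\mid s,a,b)$.

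Let $V^\phi_\theta(s)$ be the expected discounted reward of a policy $\phi$ against $\theta$, starting from $s$. Let $V^\star_\theta(s)$ be its maximum over $\phi$. A fixed type induces a finite discounted MDP, so one stationary policy $\widetilde\pi_\theta$ attains this maximum at all states. All values lie in $[-\mu,\mu]$, where now

$$\mu=\frac{r_{\max}}{1-\gamma}.$$

A strategy assigns a policy $\pi(\theta)$ to each belief $\theta\in\Theta$. We consider three nested classes.

- **Stationary** ($\mathsf{st}$). The action distribution depends only on the belief and the current state, as in [2].
- **Blind** ($\mathsf{bl}$). The agent may also use private randomness, past states and its own past actions. It sees neither the rewards nor the opponents' actions.
- **Monitoring** ($\mathsf{mo}$). The agent also sees the opponents' past actions, and hence its past rewards.

### 4.2 Opportunity, Risk, and Safety

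Following [2], gaps are taken at the worst initial state:

$$\beta(\pi)=\sup_{\theta,s}\big(V^\star_\theta(s)-V^{\pi(\theta)}_\theta(s)\big),\qquad\delta(\pi)=\sup_{\theta,\theta^\star,s}\big(V^\star_{\theta^\star}(s)-V^{\pi(\theta)}_{\theta^\star}(s)\big).$$

**Definition 2.** A game is *$\nu$-safe* if some stationary policy $\overline\pi$ satisfies $V^{\overline\pi}_\theta(s)\ge\nu$ for all $\theta$ and $s$.

In [2] the value is defined from an initial distribution $p_0$, although the proof there uses the bound $\nu$ at every state. We use the statewise condition because a bound from $p_0$ alone says nothing about gaps at other states (Remark 1). Theorem 4.3 treats the other consistent choice, in which both value and gaps are measured from $p_0$.

### 4.3 Opportunity–Risk Tradeoff for Stochastic Bayesian Games

Fix $-\mu<\nu<\mu$ and a trust level $\lambda\in[0,1]$. Put

$$v=\frac{\mu+\nu}{2\mu},\qquad z=\frac{1-\lambda}{1-\lambda\gamma},\qquad\xi=\frac{1-\gamma v}{1-v}.$$

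The map $\lambda\mapsto z$ is a bijection of $[0,1]$. Write $v=\alpha\gamma^k+(1-\alpha)\gamma^{k+1}$ with an integer $k\ge0$ and $0<\alpha\le1$. Define

$$\begin{aligned}
g_{\mathsf{st}}(z)&=\alpha\gamma^k(1-\lambda)^{k+1}+(1-\alpha)\gamma^{k+1}(1-\lambda)^{k+2},\\
g_{\mathsf{bl}}(z)&=vz,\\
g_{\mathsf{mo}}(z)&=\inf_{N=0,1,2,\dots}\big[v\gamma^N+(1-v)(\xi^N-1)z\big].
\end{aligned}\tag{3}$$

All three functions equal $0$ at $z=0$ and $v$ at $z=1$.

**Theorem 4.1 (SBG Existence).** *Let $c\in\{\mathsf{st},\mathsf{bl},\mathsf{mo}\}$ and $0\le\lambda\le1$. Every $\nu$-safe game has a strategy in class $c$ with*

$$\beta(\pi)\le\frac{1-\lambda}{1-\lambda\gamma}\Big(\frac{r_{\max}}{1-\gamma}-\nu\Big),\qquad\delta(\pi)\le\frac{2r_{\max}}{1-\gamma}\big(1-g_c(z)\big).$$

The proof, in Appendix D, uses the following strategies. When $z=0$ we simply play $\widetilde\pi_\theta$.

*Stationary.* Among the policies $\lambda\phi+(1-\lambda)\overline\pi$ with $\phi$ stationary, play one that is optimal against the belief.

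*Blind.* Follow $\widetilde\pi_\theta$ before time $\tau$ and $\overline\pi$ from then on. Here $\tau$ is drawn in advance from two consecutive integers, so that $\mathbb E[\gamma^\tau]=z$. This requires only a clock.

*Monitoring.* Draw $U$ uniformly from $[0,1]$. Let $\hat r_t\in[0,1]$ be the reward at time $t$, rescaled affinely from $[-r_{\max},r_{\max}]$. Maintain

$$z_0=z,\qquad z_{t+1}=\min\Big\{1,\ z_t\Big(\hat r_t+(1-\hat r_t)\frac\xi\gamma\Big)\Big\}.\tag{4}$$

Follow $\widetilde\pi_\theta$ while $z_t<U$, and then switch permanently to $\overline\pi$.

None of the three guarantees can be improved, as Appendix E shows.

**Theorem 4.2 (SBG Impossibility).** *Fix $\gamma,r_{\max},\nu,\lambda$, a class $c$, and $\epsilon>0$. There is a $\nu$-safe two-player game with finitely many types in which every strategy of class $c$ satisfies*

$$\beta(\pi)\le z(\mu-\nu)\quad\Longrightarrow\quad\delta(\pi)\ge2\mu\big(1-g_c(z)\big)-\epsilon.$$

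*There is also a $\nu$-safe game in which every monitoring strategy has risk at least $\mu-\nu-\epsilon$, whatever its opportunity.*

**Corollary 4.1 (SBG Pareto Optimality).** *The worst-case front of class $c$ over $\nu$-safe games is*

$$\big\{\big(z(\mu-\nu),\ 2\mu(1-g_c(z))\big):0\le z\le1\big\}.$$

*If $v,z\in(0,1)$ are fixed and $H=1/(1-\gamma)\to\infty$, then*

$$g_{\mathsf{st}}(z)=\exp\big(-(1+o(1))\ln(1/v)\,H\ln H\big),\qquad g_{\mathsf{mo}}(z)\to z^{1-v}-(1-v)z.$$

For comparison, Theorem 4.1 of [2] gives

$$\beta(\pi)\le z(C_1r_{\max}-\gamma\nu),\qquad\delta(\pi)\le\frac{1+\lambda}{1-\lambda\gamma}(C_2r_{\max}-\gamma\nu),$$

with $C_1=(\gamma^2-3\gamma+6)H^2$ and $C_2\ge(3-2\gamma^2)H^2$. Since $\nu\le\mu$, the two bracketed coefficients are at least $4H\mu$ and $(2+H)\mu$. So for every $\lambda$, and within the same stationary class, our opportunity bound is smaller by a factor of at least $2H$. Our risk bound is smaller by a factor of at least $1+H/2$. On the other side, the lower bound at $\lambda=0$ rises from $r_{\max}-\nu$ to $Hr_{\max}-\nu$.

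**Remark 1.** Suppose the value is measured only from $p_0$, while gaps are taken over all states. Then the worst-case front is the single point $(0,2\mu)$, whatever the value. A best response attains this point. For the converse, take the game in Part III of Appendix E with $v$ close to $0$, and concentrate $p_0$ on its state $\top$. The value is then $\mu$, and every strategy has risk close to $2\mu$.

Our last result measures everything from $p_0$. Replace $V^\phi_\theta(s)$ by $J_\theta(\phi)=\mathbb E_{s\sim p_0}V^\phi_\theta(s)$ in the definitions of opportunity and risk.

**Theorem 4.3 (SBG Front from an Initial Distribution).** *Let $-\mu\le\nu<\mu$ and $0<\eta\le2$. Consider the games in which some policy has $J_\theta\ge\nu$ for all $\theta$, and $\|\sigma(s;\theta)-\sigma(s;\theta')\|_1\le\eta$ for all $s,\theta,\theta'$. For monitoring strategies in this class of games, the conclusions of Theorems 3.1 and 3.2 hold with*

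$$F=F_{\mu,\nu,\eta_\gamma},\qquad\eta_\gamma=\frac{\eta}{1-\gamma+\gamma\eta/2}.$$

Corollary 4.1 and Theorem 4.3 are proved in Appendices F and G.

## 5 Case Studies

The following numbers are evaluations of (2) and (3).

**Similar Types.** Let $\mu=1$, $\nu=0$ and $\eta=1/2$. The normal-form front joins $(0,1)$ to $(1/2,1/2)$. At missed opportunity $1/8$, interpolating between these two guarantees gives risk $7/8$. The optimal guarantee is $5/8$.

**Fair Stochastic Games.** Let $r_{\max}=1$, $\gamma=0.9$ and $\nu=0$, so that every gap lies in $[0,20]$. The risk bound of [2] is at least $138$. The optimal worst-case risks, rounded, are as follows.

| Missed opportunity | Stationary | Blind | Monitoring |
|---|---|---|---|
| 1 | 20.00 | 19 | 15.04 |
| 5 | 20.00 | 15 | 11.12 |
| 9 | 19.96 | 11 | 10.10 |
| 10 | 10 | 10 | 10 |

Recovering a tenth of the opportunity almost doubles the risk of a stationary agent. It raises the risk of a monitoring agent by one percent.

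## 6 Concluding Remarks

We have found the exact worst-case tradeoff between opportunity and risk in normal-form and stochastic Bayesian games. In the stochastic case it depends strongly on what the agent can remember and observe. A stationary agent must keep acting on its belief, and these actions can repeatedly undo the progress of the safe policy. A clock removes this obstacle, and observing rewards improves the tradeoff further.

**Limitations and Future Directions.** Our fronts are worst cases over classes of games, so a particular game may allow better guarantees. Except in Theorem 3.3, the lower bounds use $O(n)$ actions and types to come within $O(1/n)$ of the front, with the other parameters fixed. We do not determine the stationary front from a fixed initial distribution, or the statewise fronts under a diameter constraint. The stationary front also remains open for type sets that are closed under recombining behaviors state by state.

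## A Proof of Theorem 3.1

We prove a statement about payoff vectors that will be used again in Appendix G.

**Lemma 1.** *Let $I$ be a set, and let $K\subseteq[-\mu,\mu]^I$ be convex and compact in the product topology. Suppose $|f_i-f_j|\le L$ for all $f\in K$ and $i,j\in I$, and some member of $K$ is at least $\nu$ in every coordinate. Put $h_i=\max_{f\in K}f_i$. Then for every $o\in I$ and $\beta\ge0$, some $f\in K$ satisfies*

$$h_o-f_o\le\beta,\qquad h_i-f_i\le F(\beta)\quad\text{for all }i\in I.$$

*Proof.* By compactness, it suffices to impose the second condition on a finite set $I'\subseteq I$. Fix $w\in(0,1)$ and a distribution $\zeta$ on $I'$. Set

$$B=\max_{f\in K}\Big(wf_o+(1-w)\sum_i\zeta_if_i\Big),\qquad G=w(h_o-B)+(1-w)\sum_i\zeta_i(h_i-B).$$

The safe vector gives $B\ge\nu$. For any $i\in I$, a vector attaining $h_i$ gives $B\ge h_i-L$. Hence $h_i-B\le u$ for all $i\in I$.

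A vector attaining $h_o$ gives both $B\ge h_o-(1-w)L$ and $B\ge wh_o-(1-w)\mu$. Consequently,

$$G\le u,\qquad G\le w(1-w)L+(1-w)u,\qquad G\le2\mu(1-w).$$

By (2), these imply $G\le w\beta+(1-w)F(\beta)$. This inequality extends to $w\in\{0,1\}$ by continuity.

Now consider the finitely many affine functions $h_o-f_o-\beta$ and $h_i-f_i-F(\beta)$, $i\in I'$. We have shown that every convex combination of them has minimum at most $0$ on $K$. Apply the minimax theorem to the projection of $K$ on the coordinates $I'\cup\{o\}$. It gives one $f$ at which all these functions are at most $0$. ∎

To prove the theorem, take $I=\operatorname{conv}\Theta$ and $K=\{(x^\top Ay)_{y\in I}:x\in\mathsf P_a\}$. Passing to the convex hull changes neither the diameter nor the guarantee of $\overline x$. Also, $|x^\top A(y-y')|\le\mu\|y-y'\|_1\le L$ on $I$. Apply Lemma 1 with $o=\mathbb E_\rho[y]$ for each belief $\rho$. ∎

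## B Proof of Theorem 3.2

Fix $w\in(0,1)$ and $n\ge2$. Label the columns $*,0,1,\dots,n$, and let the types be

$$y_j=(1-\eta/2)e_*+(\eta/2)e_j,\qquad j=0,\dots,n.\tag{5}$$

Their pairwise distances equal $\eta$.

We first show that any $f\in[-\mu,\mu]^{n+1}$ with $\max f-\min f\le L$ is the payoff vector of a row with entries in $[-\mu,\mu]$. Choose an interval $[m-L/2,m+L/2]\subseteq[-\mu,\mu]$ containing every $f_j$. Then $|m|\le\mu(1-\eta/2)$. Put $2(f_j-m)/\eta$ in column $j$ and $m/(1-\eta/2)$ in column $*$. If $\eta=2$, then $m=0$ and we put $0$ in column $*$. This row pays $f_j$ against $y_j$.

Now put

$$B=\mu-u,\qquad t=\min\Big\{\frac u{1-w},\ L,\ \frac{2\mu-u}w\Big\},$$

and use the following rows.

- Row $0$ pays $B+(1-w)t$ against $y_0$, and $B-wt$ against every other type.
- Row $i\in\{1,\dots,n\}$ pays $\mu$ against $y_i$, and $B$ against every other type.

All these payoffs lie in $[-\mu,\mu]$, and each row varies by at most $L$. Row $1$ guarantees $B\ge\nu$. So the game lies in $\mathcal G(\mu,\nu,\eta)$.

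Let $x$ be played when the belief is the point mass at $y_0$. If $\beta(\pi)\le\beta$, then $(1-x_0)(1-w)t\le\beta$. Some $j\ge1$ has $x_j\le1/n$, and for this $j$,

$$R(x,y_j)=u(1-x_j)+x_0wt\ \ge\ u+wt-\frac{w\beta}{1-w}-\frac un.$$

Finally, $u+wt=\min\{u/(1-w),\,u+wL,\,2\mu\}$. Choose $w$ nearly optimal in (2), and take $n$ large. ∎

## C Proofs of Corollary 3.1 and Theorem 3.3

**Corollary 3.1.** Theorems 3.1 and 3.2 show that the front is $F$. For $\beta=0$, let $w\to1$ in (2). For $\beta\ge u$, the objective is at most $(u-w\beta)/(1-w)\le u$, and it tends to $u$ as $w\to0$.

Let $0<\beta\le u$, and put $w_1=1-u/L$ and $w_2=(2\mu-u)/L$, so that $w_1\le w_2$. There are three ranges of $w$.

- For $w\le w_1$, the first term of the minimum is smallest, and the objective is nondecreasing.
- For $w_1\le w\le w_2$, the objective is $u+wL-w\beta/(1-w)$. This function is concave, with stationary point $1-\sqrt{\beta/L}$.
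- For $w\ge w_2$, the third term is smallest, and the objective is decreasing.

This proves the general formula. If $\eta=2$, then $u=\mu-\nu$ and $w_1=w_2$, so $F(\beta)=2\mu-(2\mu-u)\beta/u$, which is (1). In the second special case, $u=L$ and $[w_1,w_2]\supseteq[0,1]$. Then $\beta=(1-\lambda)^2L$ gives $w=\lambda$ and $F(\beta)=(1+\lambda^2)L$. ∎

**Theorem 3.3.** The existence argument of Section 3.2 applies without change.

For the converse, some coordinate is nonconstant on $\Theta$. Constants are linear functions on the simplex, so rescaling and shifting that coordinate gives a vector $f$ with $\max_{y\in\Theta}f^\top y=\mu$ and $\min_{y\in\Theta}f^\top y=-\mu$. The matrix with rows $f^\top$, $-f^\top$ and $\nu\mathbf 1^\top$ satisfies the hypotheses. Against a maximizing type and a minimizing type, its payoffs are exactly those of Section 3.2. The lower bound proved there completes the proof. ∎

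## D Proof of Theorem 4.1

In Appendices D and E, we rescale rewards to $[0,1]$ and multiply discounted sums by $1-\gamma$. Values then lie in $[0,1]$, the safety level becomes $v$, and all gaps are divided by $2\mu$.

It suffices to show that each strategy loses at most $z(1-v)$ under a correct belief and earns at least $g_c(z)$ against every type. The case $z=0$ is immediate, so assume $z>0$.

### Part I: Stationary Strategies

Put $q=1-\lambda$. Define a reward sequence by

$$c_t=0\ \ (t<k),\qquad c_k=\alpha,\qquad c_t=1\ \ (t>k).\tag{6}$$

Summing geometric series gives

$$(1-\gamma)\sum_t\gamma^tc_t=v,\qquad q\sum_t(q\gamma)^tc_t=\frac{g_{\mathsf{st}}(z)}{1-q\gamma}.\tag{7}$$

*Opportunity.* In the MDP induced by the belief $\theta$, let $T$ be the Bellman optimality operator and $\overline T$ the evaluation operator of $\overline\pi$. The operator $\lambda T+q\overline T$ is a monotone $\gamma$-contraction. Let $W$ be its fixed point, let $\phi$ be greedy for $W$, and put $\pi=\lambda\phi+q\overline\pi$. Then $W=V^\pi_\theta\le V^\star_\theta$.

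Since $\lambda T+q\overline T\ge\overline T$, monotonicity gives $W\ge V^{\overline\pi}_\theta$. Hence $\overline TW\ge V^{\overline\pi}_\theta\ge v$, and

$$V^\star_\theta-W=\lambda(TV^\star_\theta-TW)+q(V^\star_\theta-\overline TW)\le\lambda\gamma\|V^\star_\theta-W\|_\infty+q(1-v).$$

It follows that $\|V^\star_\theta-W\|_\infty\le z(1-v)$.

*Risk.* Fix a true type. Let $V$ be the value of $\pi$ against it, and let $m=V(s)$ be the smallest entry of $V$. Let $\overline r$ and $\overline P$ be the reward vector and transition matrix of $\overline\pi$ against this type. Rewards are nonnegative, so

$$V\ge\lambda\gamma m\mathbf 1+q(1-\gamma)\overline r+q\gamma\overline PV.$$

Iterate this inequality, and write $d_t=(\overline P^t\overline r)(s)\in[0,1]$. We obtain

$$m\ge\frac{\lambda\gamma m}{1-q\gamma}+q(1-\gamma)\sum_t(q\gamma)^td_t.\tag{8}$$

Safety gives $(1-\gamma)\sum_t\gamma^td_t\ge v$. By (6), $(q^t-q^k)(d_t-c_t)\ge0$ for every $t$. Therefore

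$$\sum_t(q\gamma)^t(d_t-c_t)\ge q^k\sum_t\gamma^t(d_t-c_t)\ge0.$$

Combining this with (7) and (8) yields $(1-q\gamma-\lambda\gamma)m\ge(1-\gamma)g_{\mathsf{st}}(z)$. Since $q+\lambda=1$, we conclude that $m\ge g_{\mathsf{st}}(z)$.

### Part II: Blind Strategies

The number $z$ lies between two consecutive powers of $\gamma$, so the required switching time $\tau$ exists. Under a correct belief, the loss is

$$\mathbb E\big[\gamma^\tau\big(V^\star_\theta(s_\tau)-V^{\overline\pi}_\theta(s_\tau)\big)\big]\le z(1-v).$$

Against any type, the rewards before $\tau$ are nonnegative, and the continuation is worth at least $v$. The payoff is therefore at least $v\,\mathbb E[\gamma^\tau]=vz$.

### Part III: Monitoring Strategies

We will use the identities

$$(1-v)(\xi-1)=v(1-\gamma),\qquad(1-v)(\xi-\gamma)=1-\gamma.\tag{9}$$

Both guarantees follow from inequalities that hold for every reward sequence.

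**Lemma 2.** *Let $r_0,r_1,\dots\in[0,1]$, define $z_t$ by (4) with $\hat r_t=r_t$, and put*

$$Y=(1-\gamma)\sum_t\gamma^t\big((1-z_t)r_t+z_tv\big).$$

*Then $Y\ge(1-\gamma)\sum_t\gamma^tr_t-z(1-v)$ and $Y\ge g_{\mathsf{mo}}(z)$.*

*Proof.* By (4) and (9),

$$\gamma(1-v)z_{t+1}\le z_t\big(\gamma(1-v)+(1-\gamma)(1-r_t)\big)=z_t\big((1-v)-(1-\gamma)(r_t-v)\big).$$

Thus $(1-\gamma)z_t(r_t-v)\le(1-v)(z_t-\gamma z_{t+1})$. Multiplying by $\gamma^t$ and summing proves the first claim.

For the second claim, define for all $x\ge0$

$$\ell_N(x)=v\gamma^N+(1-v)(\xi^N-1)x,\qquad g(x)=\inf_{N\ge0}\ell_N(x).$$

The function $g$ is concave, and $0\le g\le\ell_0=v$. Moreover, $g(x)=v$ for $x\ge1$, because

$$(1-v)(\xi^N-1)\ge Nv(1-\gamma)\ge v(1-\gamma^N).$$

We claim that for all $x,r\in[0,1]$,

$$g(x)\le(1-\gamma)\big((1-x)r+xv\big)+\gamma\,g\big(x(r+(1-r)\xi/\gamma)\big).\tag{10}$$

The right side is concave in $r$, so it suffices to check the endpoints. At $r=1$, the claim follows from $1-x+xv\ge v\ge g(x)$. At $r=0$, identity (9) gives, for every $N$,

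$$(1-\gamma)vx+\gamma\ell_N(\xi x/\gamma)=\ell_{N+1}(x)\ge g(x).$$

Taking the infimum over $N$ proves (10).

Truncating the argument at $1$ does not change $g$. So (10) gives

$$g(z_t)-\gamma g(z_{t+1})\le(1-\gamma)\big((1-z_t)r_t+z_tv\big).$$

Multiplying by $\gamma^t$ and summing gives $g(z)\le Y$. ∎

Fix a true type and an initial state. Generate an infinite trajectory of $\widetilde\pi_\theta$ against this type, independently of $U$. Compute $z_t$ from its rewards, and let $\tau=\inf\{t:z_t\ge U\}$. The sequence $z_t$ is nondecreasing because $\xi>\gamma$. So, conditionally on the trajectory, $\Pr(\tau\le t)=z_t$.

Couple the actual play to agree with this trajectory until $\tau$. The event $\{\tau=t\}$ is determined before the action at time $t$, and on this event the continuation is worth at least $v$. The payoff is therefore at least

$$\mathbb E\Big[(1-\gamma)\sum_{t<\tau}\gamma^tr_t+\gamma^\tau v\Big]=\mathbb E[Y].$$

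By Lemma 2, this is at least $g_{\mathsf{mo}}(z)$. If the belief is correct, $(1-\gamma)\mathbb E\sum_t\gamma^tr_t$ is the optimal value, so the loss is at most $z(1-v)$. ∎

## E Proof of Theorem 4.2

Throughout, $n\ge2$. The state $\top$ is absorbing with reward $1$, and $\bot$ is absorbing with reward $v$. Each game has types $\theta_0,\dots,\theta_n$, and we study the policy used under the belief $\theta_0$. We assume its gap against $\theta_0$ is at most $z(1-v)$ at every state. We then find a type against which the optimal payoff is $1$, while the policy earns at most $g_c(z)$ plus an arbitrarily small error.

### Part I: Stationary Strategies

The states are $0,\dots,k+1$, $\top$ and $\bot$. Both players have actions $0,\dots,n$, and type $\theta_j$ always plays $j$. With $c_i$ as in (6), the outcomes at a state $i\in\{0,\dots,k+1\}$ are as follows.

| Opponent | Agent | Reward | Next state |
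|---|---|---|---|
| $b=0$ | $a=0$ | $1$ | $i$ |
| $b=0$ | $a\ge1$ | $v$ | $\bot$ |
| $b\ge1$ | $a=0$ | $0$ | $0$ |
| $b\ge1$ | $a=b$ | $1$ | $\top$ |
| $b\ge1$ | $a\notin\{0,b\}$ | $c_i$ | $\min\{i+1,k+1\}$ |

From state $i$, always playing $1$ earns $v$ against $\theta_0$ and $1$ against $\theta_1$. Against any other type it earns $(1-\gamma)\sum_t\gamma^tc_{i+t}\ge v$. So the game is safe.

Let $q_i$ be the probability that the policy plays a nonzero action at state $i$. Against $\theta_0$ the optimal value at $i$ is $1$, and the gap $e_i$ satisfies $e_i=q_i(1-v)+(1-q_i)\gamma e_i$. Hence

$$e_i=\frac{q_i}{1-\gamma+\gamma q_i}(1-v).$$

This expression is strictly increasing in $q_i$ and equals $z(1-v)$ at $q=1-\lambda$. Therefore $q_i\le q$ for every $i$.

Choose $j\ge1$ with $\sum_{i=0}^{k+1}\pi(j\mid i)\le(k+2)/n$. Start at state $0$ against $\theta_j$, where the optimal payoff is $1$. Consider a modified process in which action $j$ is treated as in the last row of the table. The two processes can be coupled to agree until $j$ is first played. This happens by time $t$ with probability at most $(t+1)(k+2)/n$. Their payoffs thus differ by at most

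$$(1-\gamma)\sum_t\gamma^t\frac{(t+1)(k+2)}n=\frac{k+2}{n(1-\gamma)}.$$

In the modified process, the state is the length of the current run of nonzero actions, capped at $k+1$. Let $E_{t,l}$ be the event that $t\ge l$ and $a_{t-l},\dots,a_t$ are all nonzero. The reward at time $t$ is

$$\alpha\mathbf 1_{E_{t,k}}+(1-\alpha)\mathbf 1_{E_{t,k+1}}.$$

Given the past, each action is nonzero with probability at most $q$. So $\Pr(E_{t,l})\le q^{l+1}$ for $t\ge l$, and the modified payoff is at most

$$\alpha\gamma^kq^{k+1}+(1-\alpha)\gamma^{k+1}q^{k+2}=g_{\mathsf{st}}(z).$$

Taking $n$ large completes this part.

### Part II: Blind Strategies

Use a single state, with the same actions and types as in Part I. Action $0$ pays $1$ if $b=0$, and $0$ otherwise. Action $i\ge1$ pays $1$ if $b=i$, and $v$ otherwise. Action $1$ is safe.

The law of a blind policy's actions does not depend on the true type. Put $f_i=(1-\gamma)\sum_t\gamma^t\Pr(a_t=i)$. The gap against $\theta_0$ is $(1-f_0)(1-v)$, so $1-f_0\le z$. Some $j\ge1$ has $f_j\le1/n$. Against $\theta_j$ the optimal payoff is $1$, and the policy earns

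$$v(1-f_0)+(1-v)f_j\le vz+1/n.$$

### Part III: Monitoring Strategies

Fix $N\ge1$. The states are $0,\dots,N-1$, $\top$ and $\bot$. At each step, the agent chooses *go* or *stop*, together with a number in $\{1,\dots,n\}$. The opponent chooses a bit, together with a number in $\{1,\dots,n\}$. At state $t\in\{0,\dots,N-1\}$, the first applicable rule below is used.

1. If $t=0$ and the two numbers match, the reward is $1$ and the next state is $\top$.
2. If the agent stops, the reward is $v$ and the next state is $\bot$.
3. If the bit is $1$, the reward is $1$ and the next state is $\top$.
4. Otherwise, the reward is $0$ and the next state is $t+1$, where state $N$ means $\bot$.

Always stopping is safe.

Define a probability distribution by

$$w_t=\frac{(\xi-1)\xi^{N-1-t}}{\xi^N-1},\qquad 0\le t<N.$$

For $j\ge1$, type $\theta_j$ always plays bit $0$, and names the number $j$ at state $0$. Type $\theta_0$ plays bit $1$ at state $t$ with probability $w_t/\sum_{l\ge t}w_l$, and names an independent uniform number at state $0$. At all states other than $0$, every type names the number $1$. At the absorbing states, every type plays bit $0$.

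Start at state $0$, and let $J$ be uniform on $\{1,\dots,n\}$. Type $\theta_0$ can be realized by drawing an independent time $X\sim w$, behaving as $\theta_J$, and changing the bit to $1$ at time $X$.

Draw the agent's private randomness in advance, independently of $(J,X)$. Let $E$ be the event that its first number differs from $J$, so that $\Pr(E)=1-1/n$. On $E$, let $\tau$ be the first time it stops against $\theta_J$, with $\tau=N$ if it does not stop before time $N$. The time $X$ is independent of $(E,\tau)$.

Against $\theta_0$, the agent has the same information as against $\theta_J$ up to and including its decision at time $X$. So, on $E$, it earns $v\gamma^\tau$ if $\tau\le X$, and $\gamma^X$ otherwise. The policy that names the same first number and never stops earns $\gamma^X$ on $E$. Both earn $1$ off $E$. The opportunity assumption therefore implies

$$z(1-v)\ge\mathbb E\Big[\mathbf 1_E\sum_{t=\tau}^{N-1}w_t(\gamma^t-v\gamma^\tau)\Big].\tag{11}$$

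By (9), $(\xi-1)/(\xi-\gamma)=v$. For $0\le\tau\le N$, summing two geometric series gives

$$(\xi^N-1)\sum_{t=\tau}^{N-1}w_t(\gamma^t-v\gamma^\tau)=v(\xi^{N-\tau}\gamma^\tau-\gamma^N)-v\gamma^\tau(\xi^{N-\tau}-1)=v(\gamma^\tau-\gamma^N).$$

Substitute this into (11). The average payoff against $\theta_1,\dots,\theta_n$ is then

$$\frac1n+v\,\mathbb E[\mathbf 1_E\gamma^\tau]\le\frac1n+v\gamma^N+(1-v)(\xi^N-1)z=\frac1n+\ell_N(z).\tag{12}$$

Against each of these types the optimal payoff is $1$, obtained by naming the right number. Since $z\le1$, we have $\ell_1(z)\le\ell_0(z)$, so the infimum defining $g_{\mathsf{mo}}(z)$ may be taken over $N\ge1$. Choose $N$ nearly optimal and $n$ large.

Finally, the left side of (12) is at most $v+1/n$ for every policy, with no assumption on its opportunity. This proves the last statement of the theorem. ∎

## F Proof of Corollary 4.1

The description of the front follows from Theorems 4.1 and 4.2.

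For the stationary limit, $q=1-\lambda=(1-\gamma)z/(1-\gamma z)$, and $vq^{k+2}\le g_{\mathsf{st}}(z)\le vq^{k+1}$. The claim follows from $k\sim H\ln(1/v)$ and $\ln(1/q)\sim\ln H$.

For the monitoring limit, (9) gives

$$\ell_{N+1}(z)-\ell_N(z)=v(1-\gamma)(\xi^Nz-\gamma^N).$$

So the infimum is attained at the least $N$ for which $x_N:=(\gamma/\xi)^N\le z$. As $\gamma\to1$, we have $\gamma/\xi\to1$ and hence $x_N\to z$. Also $\gamma^N=x_N^\omega$, where $\omega=\ln\gamma/\ln(\gamma/\xi)\to1-v$. Therefore

$$g_{\mathsf{mo}}(z)=v\gamma^N+(1-v)\Big(\frac{\gamma^N}{x_N}-1\Big)z\ \longrightarrow\ z^{1-v}-(1-v)z.\qquad∎$$

## G Proof of Theorem 4.3

We return to the original units. Put $d=\eta/2$, and note that

$$(1-\gamma)\sum_{t\ge0}\gamma^t\big(1-(1-d)^{t+1}\big)=\frac d{1-\gamma+\gamma d}=\frac{\eta_\gamma}2.\tag{13}$$

*Existence.* Let $K$ be the set of vectors $(J_\theta(\phi))_{\theta\in\Theta}$ over all monitoring policies $\phi$. A privately randomized policy can be replaced by the conditional laws of its action given each observed history. These laws do not depend on the type, so the replacement preserves the whole payoff vector.

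The set $K$ is convex, since the agent can toss a coin between two policies. It is also compact. The conditional laws range over a countable product of simplices, and each $J_\theta$ is continuous on this product, being a uniform limit of finite-horizon payoffs.

Run one policy against two types, with shared randomness. While the histories agree, the opponents' next actions can be coupled to agree with probability at least $1-d$. The rewards at time $t$ thus differ with probability at most $1-(1-d)^{t+1}$, as in [16]. They differ by at most $2r_{\max}$, so (13) gives

$$|J_\theta(\phi)-J_{\theta'}(\phi)|\le\mu\eta_\gamma.$$

Now apply Lemma 1 with $I=\Theta$, $L=\mu\eta_\gamma$, and $o$ equal to the belief.

*Impossibility.* Take the matrix $A$ of Appendix B for the parameters $(\mu,\nu,\eta_\gamma)$. Build a stochastic game in which the agent's first action selects a row $i$, and its later actions have no effect. At every step, type $\theta_j$ plays column $j$ with probability $d$ and column $*$ otherwise.

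The state records $i$ and the first column other than $*$ that has been played, if any. The reward is $(1-\gamma)A_{i*}$ until such a column $j$ is played, and $(1-\gamma)A_{ij}$ from that step on. Rewards are bounded by $r_{\max}$, and the types have diameter $\eta$.

Let $p_0$ be the point mass at the start state. By (13), row $i$ earns

$$(1-\eta_\gamma/2)A_{i*}+(\eta_\gamma/2)A_{ij}$$

against $\theta_j$. This is exactly its payoff against the type (5) with diameter $\eta_\gamma$. Every policy is equivalent to a distribution over rows, so both the value guarantee and the lower bound of Appendix B carry over. ∎
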